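# Sharp Algorithm-Independent Lower Bounds for Adversarial Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how cheaply an adversary can hijack a low-regret bandit algorithm when it sees each reward before corrupting it. Zuo (2024) proved that a cost of order $\sqrt{\log T}$ is necessary against UCB and Thompson sampling. We prove lower bounds that do not depend on the algorithm, with exact constants. For Gaussian rewards of variance $\sigma^2$, consider all learners that have uncorrupted regret $T^{o(1)}$ and read rewards on a grid of width $h\le\sigma$. The cheapest successful attack on a learner in this class costs

$$(1+o(1))\min\Big\{(2-\sqrt2)\,\sigma\sqrt{\log T},\ \ \frac h8\log_2T\Big\}$$

whenever $h\sqrt{\log T}$ tends to $0$ or to $\infty$. In between, the formula holds up to an absolute constant. With two arms, the first term is also the exact threshold for monotone learners that read rewards at infinite precision. Without some such restriction, the cost can be arbitrarily small. The proof rests on a reverse concentration inequality for a rounded Gaussian variable.

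## 1 INTRODUCTION

In a stochastic bandit problem, a learner repeatedly pulls one of $K$ arms and sees a noisy reward. Jun et al. (2018) added an adversary that edits each reward before it reaches the learner and pays the size of the edit. The adversary wants a suboptimal target arm to be pulled in almost all of the $T$ rounds.

Zuo (2024) gave attacks on UCB and Thompson sampling whose cost is $\sqrt{\log T}$ up to $\log\log T$ factors. For two Gaussian arms, that paper also proved lower bounds with leading terms $0.22\,\sigma\sqrt{\log T}$ against UCB and $0.1\sqrt{\log T}$ against Thompson sampling. Each proof uses the selection rule of its algorithm. This leaves open whether the common rate is a feature of these two rules, or whether low regret itself forces it.

One might try a change of measure. A low-regret learner fails with probability about $1/T$, and a Gaussian must be shifted by about $\sigma\sqrt{2\log T}$ before such a rare event becomes likely. But this adversary sees the noise before it acts, so the corrupted reward need not resemble a shifted Gaussian. The adversary can wait for a natural outlier and enlarge it. It can also write a message into the low-order digits of the rewards. We show that both tactics beat the change-of-measure value, and that the cheaper of the two determines the true threshold.

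### 1.1 Contributions

Fix $\gamma\in(0,1]$, and consider learners with uncorrupted regret at most $T^{1-\gamma+o(1)}$ that read rewards at resolution $h$. Put

$$\beta_\gamma=\sqrt{2+2\gamma}-\sqrt2,\qquad C^*=\min\Big\{\beta_\gamma\,\sigma\sqrt{\log T},\ \ \frac{\gamma h}{8}\log_2T\Big\}.$$

Logarithmic regret corresponds to $\gamma=1$, where $\beta_1=2-\sqrt2\approx0.586$.

- Section 2 gives the model and states the reverse concentration inequality.
- Section 3 constructs such learners that can be hijacked at cost $(1+o(1))C^*$, for every $K$.
- Section 4 proves the main result. If $h\sqrt{\log T}$ tends to $0$ or $\infty$, every such learner keeps polynomially sublinear regret under every attack of cost $\rho C^*$, for any fixed $\rho<1$. For arbitrary $h$, this holds with an absolute constant $\rho$. The first term of $C^*$ is also the threshold for monotone two-armed learners. Finally, the bound fails against an adversary that sees future rewards.

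### 1.2 Related Works

Jun et al. (2018) and Liu and Shroff (2019) gave the first attacks in this model. The earlier lower bounds on attack cost that we know concern specific victims. They cover UCB, Thompson sampling and $\varepsilon$-greedy (Zuo, 2024), and UCB with bounded rewards (Rangi et al., 2022). The algorithm-independent bounds of Bogunovic et al. (2021) go in the other direction, showing that a large enough budget harms every learner. Other work builds particular robust learners. For example, Jin and Zhou (2026) retain asymptotically optimal regret against an adversary that commits before the action and the noise are drawn.

The closest general result is the policy smoothing theorem of Kumar, Levine and Feizi (2022). Suppose each perturbation is chosen *before* the current Gaussian noise is drawn, and the total $\ell_2$ norm is at most $C$. They show that an event of probability $p$ then has probability at most $\Phi(\Phi^{-1}(p)+C/\sigma)$, where $\Phi$ is the standard normal distribution function. For that weaker adversary, this gives the bound $(\sqrt2-o(1))\sigma\sqrt{\log T}$ against every learner with regret $T^{o(1)}$. Theorems 1 and 2 show that this bound is false in the model of Jun et al. and Zuo.

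We borrow several ideas. Tracking the conditional probability of a bad event is standard in online tampering (Lichtenstein, Linial and Saks, 1989; Etesami, Mahloujifar and Mahmoody, 2020). Lemma 1 is a reverse counterpart of the dual transportation inequalities of Maurey (1991) and Bobkov and Götze (1999). Polyanskiy and Wu (2016) bound entropy differences by transport cost under other regularity assumptions. Our parity example uses quantization index modulation (Chen and Wornell, 2001) as a backdoor, in the spirit of Goldwasser et al. (2022). Monotone bandit rules appear in mechanism design (Babaioff, Kleinberg and Slivkins, 2015).

## 2 PRELIMINARIES

Arm $a\in[K]$ has rewards $\mathcal N(\mu_a,\sigma^2)$. The target is arm $K$, and it is suboptimal. The instance is fixed as $T\to\infty$. Round $t$ has three steps.

1. The learner draws $a_t$ from a Borel kernel $\pi_t(\cdot\mid H_{t-1})$, where $H_t=(a_1,r_1,\dots,a_t,r_t)$. The kernels may depend on $T$.
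2. A fresh reward $r_t^0\sim\mathcal N(\mu_{a_t},\sigma^2)$ is drawn.
3. The adversary sees everything so far, including $r^0_t$, and chooses $\alpha_t\in\mathbb R$. The learner observes $r_t=r_t^0-\alpha_t$.

The adversary knows $T$, the means and the kernels. It may use any randomized, universally measurable strategy. An attack has *budget* $C$ if $\sum_t|\alpha_t|\le C$ always. An attack that meets this bound only with high probability can be stopped before it overspends. An attack *hijacks* the learner if the target is pulled $T-o(T)$ times with probability $1-o(1)$.

Let $S$ be the fraction of rounds in which a suboptimal arm is pulled. Regret, measured with the true means, is $\Theta(T\,\mathbb ES)$. *Clean regret* is regret with no attack. We sometimes generate rewards from an independent table $(x_{a,n})$, whose entry $x_{a,n}$ is used at the $n$th pull of arm $a$.

### 2.1 Stable Learners

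Let $h=h_T\in(0,\sigma]$. The intervals $[jh,(j+1)h)$, $j\in\mathbb Z$, are called *cells*. An attack is *$h$-local* if it never moves a reward out of its cell. It has no other budget constraint. Let $p(h)$ be the supremum of $\mathbb ES$ over $h$-local attacks. We call the learner **$(h,\gamma)$-stable** on the instance if

$$p(h)\le T^{-\gamma+o(1)}.$$

For two broad classes of learners, stability follows from low clean regret.

- A learner has *resolution $h$* if its kernels depend on the rewards only through their cells.
- A two-armed learner is *monotone* if its probability of pulling arm 2 is a function of the two lists of observed rewards, nonincreasing in each entry of list 1 and nondecreasing in each entry of list 2.

UCB, Gaussian Thompson sampling and $\varepsilon$-greedy are monotone. They remain so when empirical means are replaced by medians or trimmed means.

**Proposition 1.**

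*(a) A learner with resolution $h$ and clean regret at most $T^{1-\gamma+o(1)}$ on an instance is $(h,\gamma)$-stable on that instance.*

*(b) A monotone learner with clean regret at most $T^{1-\gamma+o(1)}$ on every instance is $(h,\gamma)$-stable for every fixed $h<\min\{\sigma,(\mu_1-\mu_2)/2\}$.*

### 2.2 A Reverse Concentration Result

Let $X\sim\mathcal N(0,1)$ and $\kappa=8\log2$. Consider a grid of cells of width $h\le1$ with an arbitrary offset. A *step function* is a bounded function that is constant on each cell. For $u,v\ge0$, define

$$c_{u,v}(x,y)=\Big|\int_x^y(u|s|+v)\,ds\Big|.$$

**Lemma 1.** *For every $\varepsilon>0$ there are $A<\infty$ and $\lambda\in(0,1]$, depending only on $\varepsilon$, such that every step function $f\ge0$ satisfies*

$$\mathbb E\,\sup_y\big(f(y)\,e^{-c_{u,v}(X,y)}\big)^\lambda\le\big(\mathbb Ef(X)\big)^\lambda$$

*for both of the choices*

$$(u,v)=(1+\varepsilon,\ A/h)\qquad\text{and}\qquad(u,v)=\big(A,\ (1+\varepsilon)\kappa/h+A\big).\tag{1}$$

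Concentration inequalities say that rare events can be reached at limited cost. Lemma 1 says that they cannot be reached too cheaply. The term $|s|$ accounts for enlarging outliers, and the term $\kappa/h$ accounts for editing digits. Each choice in (1) keeps one of these two coefficients sharp.

## 3 ATTACK STRATEGIES AGAINST UCB WITH AN ALARM

This section constructs the extremal examples. We first specify the learner and then give the attacks.

### 3.1 UCB with an Alarm

The learner rounds each reward down to a multiple of $h$. In round $t$ it evaluates an *alarm*, which is a function of the rounded history.

- If the alarm is on, it pulls the default arm $K$.
- Otherwise it pulls an arm maximizing $\hat\mu_a(t)+3\sigma\sqrt{\log t/N_a(t)}$.

Here $N_a(t)$ counts all earlier pulls of $a$, and $\hat\mu_a(t)$ is the average of their rounded rewards. Unpulled arms have infinite index, and ties are broken in a fixed order. This learner has resolution $h$.

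Write $\Lambda_\gamma=\sum_{t\le T}t^{-\gamma}$. This is of order $\log T$ when $\gamma=1$, and of order $T^{1-\gamma}$ otherwise.

### 3.2 Adversarial Attack Strategies

The *outlier alarm* is on in round $t$ if some earlier rounded reward of a non-target arm is at most $-L_t$, where

$$L_t=\sigma\sqrt{2(1+\gamma)\log t}+\sigma(\log t)^{1/4}.$$

**Theorem 1 (Outlier Attack).** *For any $h\le\sigma$, UCB with the outlier alarm has clean regret $O(\Lambda_\gamma)$ on every instance. It is monotone when $K=2$. It can be hijacked by corrupting one reward, with budget $(\beta_\gamma+o(1))\sigma\sqrt{\log T}$.*

*Proof Sketch.* Within $o(T)$ pulls, an optimal arm produces a reward near $-\sigma\sqrt{2\log T}$ by chance. The adversary pays only for the remaining distance to $-L_T$. ∎

Call the cell $[jh,(j+1)h)$ *even* if $j$ is even, and let $n_t=\lceil\gamma\log_2t\rceil$. The *parity alarm* is on in round $t$ if $t>n_t$ and the first $n_t$ rewards all lie in even cells.

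**Theorem 2 (Parity Attack).** *If $h=O(\sigma/\sqrt{\log T})$, then UCB with the parity alarm has clean regret $O(\Lambda_\gamma)$ on every instance. It can be hijacked with budget $(1+o(1))\frac{\gamma h}8\log_2T$.*

*Proof Sketch.* Moving a reward to the nearest even cell costs about $h/8$ on average. ∎

**Remark 1.** Choosing the cheaper example gives cost $(1+o(1))C^*$ for every $h$. In particular, no algorithm-independent lower bound has a leading constant that grows with $K$. Since $h$ may tend to zero arbitrarily fast, logarithmic regret alone implies no positive lower bound.

## 4 LOWER BOUNDS ON ATTACK COST

We now show that these attacks cannot be improved against any stable learner.

**Theorem 3 (Algorithm-Independent Lower Bound).** *Let $K\ge2$, and let the learner be $(h,\gamma)$-stable on the instance.*

*(a) Suppose $h\sqrt{\log T}$ tends to $0$ or to $\infty$. For every $\rho\in(0,1)$ there is $\xi>0$ such that, for all large $T$, every attack with budget $\rho C^*$ has $\mathbb ES\le T^{-\xi}$.*

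*(b) There is an absolute constant $\rho_0>0$ such that the same conclusion holds with $\rho=\rho_0$ for every sequence $h\in(0,\sigma]$.*

Thus an adversary below the threshold cannot even cause linear regret.

*Proof Sketch.* Let $V_t$ be the largest expected value of $S$ that local attacks can achieve from round $t+1$ on. Then $V_0\le p(h)$ and $V_T=S$. By Lemma 1, discounting $V_t$ by the accumulated cost $c_{u,v}$ and raising it to the power $\lambda$ gives a supermartingale under every attack. Success therefore requires an accumulated cost of about $\gamma\log T$. With $\sigma=1$, no noise value is much larger than $\sqrt{2\log T}$. So a budget $C$ buys at most about $C\sqrt{2\log T}+C^2/2$ on a coarse grid, and about $\kappa C/h$ on a fine grid. ∎

Proposition 1(a) and Theorems 1–3 give the formula in the abstract. Proposition 1(b) and Theorems 1 and 3 give the next statement, which involves no rounding assumption.

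**Corollary 1 (Monotone Learners).** *Let $K=2$ and $\varepsilon>0$. No monotone learner with clean regret $T^{o(1)}$ on every instance can be hijacked with budget $(2-\sqrt2-\varepsilon)\sigma\sqrt{\log T}$. The constant $2-\sqrt2$ is the best possible, even among monotone learners with logarithmic regret.*

**Remark 2.** Corollary 1 applies to UCB, where it already raises the leading constant of Zuo (2024) from $0.22$ to $0.585$. More generally, suppose a monotone learner pulls an arm of gap $\Delta$ at most $M(1+\sigma^2\log T/\Delta^2)$ times in expectation, for all $\Delta$ and $T$. Following the margin tuning of Jun et al. (2018), subtract $\mu_1-\mu_2+\sigma\sqrt{\log T}$ from every reward of arm 1. By Markov's inequality, arm 1 is then pulled at most $2M/\delta$ times with probability at least $1-\delta$. Hence, for any fixed success probability in $(0,1)$, the optimal attack cost is $\Theta(\sqrt{\log T})$ against *every* such learner.

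The supermartingale argument uses the fact that the adversary does not know future rewards. This is necessary.

**Proposition 2.** *There is a learner with resolution $\sigma$ and clean regret $O(\log T)$ on every instance that can be hijacked with budget $o(1)$ by an adversary that sees the reward table in advance.*

## 5 CONCLUSION

The rate $\sqrt{\log T}$ found for UCB and Thompson sampling is a lower bound for all low-regret learners of fixed resolution, and for all low-regret monotone two-armed learners. The best constant over each class is $(2-\sqrt2)\sigma$. Once the resolution is much finer than $\sigma/\sqrt{\log T}$, the threshold becomes $\frac h8\log_2T$. We have not determined the exact constant when $h$ is of order $\sigma/\sqrt{\log T}$, nor extended Corollary 1 to more than two arms.

# Supplementary Materials

By rescaling, we take $\sigma=1$ throughout. We write $\varphi$ for the standard normal density and $s_\pm=\max\{\pm s,0\}$.

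## A PROOFS: STABLE LEARNERS

*Proof of Proposition 1.* Part (a) holds because a local attack changes nothing that the learner uses.

For (b), use independent uniform variables $U_t$, and pull arm 2 when $U_t$ is at most its prescribed probability. With the same $U_t$, compare two runs:

- a run on the table $(x_{1,n},x_{2,n})$ under an $h$-local attack;
- a clean run on the table $(x_{1,n}-h,\ x_{2,n}+h)$.

We claim that the first run never has more pulls of arm 2 than the second. It could overtake only in a round where the counts are equal. In such a round the reward lists have equal lengths. The first run's entries are at least as large in list 1 and at most as large in list 2. By monotonicity, if the first run pulls arm 2 then so does the second.

Hence $p(h)$ is at most the clean value of $\mathbb ES$ on the instance $(\mu_1-h,\mu_2+h)$. Arm 2 is still suboptimal there, so this value is at most $T^{-\gamma+o(1)}$. ∎

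## B PROOFS: THE REVERSE CONCENTRATION RESULT

Let $P$ be the law of $X$. Expectations of functions are taken under $P$. For a cost $c$, put

$$g^c(x)=\sup_y\{g(y)-c(x,y)\}.$$

The *gain* of a move from $x$ to $y$ is $g(y)-g(x)-c(x,y)$, so $g^c-g$ is the best available gain. We first bound its mean and then pass to an exponential moment.

### B.1 Elementary Estimates

Let $D(s)=e^s-1-s$. We use the following facts:

$$\int_1^\infty(r-\log m)_+\,dm=D(r),\qquad\int_0^1(r+\log m)_+\,dm=D(-r)\qquad(r\ge0),\tag{2}$$

$$D(\lambda s)\le e^B\lambda^2D(s)\qquad(0\le\lambda\le1,\ B\ge0,\ s\ge-B),\tag{3}$$

$$D((s-L)_+)\le e^{-L}D(s)\qquad(L\ge0).\tag{4}$$

Equation (2) is direct integration. Inequality (3) follows from $D(s)=s^2\int_0^1(1-t)e^{ts}dt$. Inequality (4) holds because $e^{-s}D(s)$ increases on $[0,\infty)$.

For $0<d\le1$, we have

$$\frac{\varphi(s)}{P[s,s+d]}\le s_++\frac2d,\qquad\frac{\varphi(s)}{P[s-d,s]}\le s_-+\frac2d.\tag{5}$$

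Indeed, with $q=s_++\frac12$ we have $P[s,s+d]/\varphi(s)\ge\int_0^de^{-qt}dt\ge d/(1+qd)$. The second bound follows by reflection.

For a cell $I=[b,b+h)$, let $m_I(x)$ be the $P$-measure of the smallest interval containing $I$ and $x$, divided by $P(I)$. Integrating (5) gives

$$\begin{aligned}\log m_I(x)&\le\int_x^b(s_++2/h)\,ds&&(x<b),\\ \log m_I(x)&\le\int_{b+h}^x(s_-+2/h)\,ds&&(x\ge b+h).\end{aligned}\tag{6}$$

In particular, $\log m_I(x)\le c_{1,2/h}(x,y)$ for all $x$ and all $y\in I$.

Outside $I$ we have $|m_I'|=\varphi/P(I)$. So for any $F\ge0$, and for either half-line $J$ of the complement of $I$,

$$\int_JF(m_I)\,dP\le P(I)\int_1^\infty F(m)\,dm.\tag{7}$$

### B.2 The Sharp Coefficient for Outliers

**Lemma 2.** *For all $B,\delta>0$ there is $A\ge2$ such that, with $c=c_{1,A/h}$, every step function $g\ge-B$ on every grid of width $h\le1$ satisfies*

$$\mathbb E[g^c-g]\le(1+\delta)\,\mathbb ED(g).\tag{8}$$

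*Proof.* Let $k=\max\{1,B,e^B/\delta\}$ and $A=10k$. Split the cost as $c=c^{\rm in}+c^{\rm out}$. For a move to the right, $c^{\rm in}$ integrates $s_++5k/h$ along the move, and $c^{\rm out}$ integrates $s_-+5k/h$. For a move to the left, exchange $s_+$ and $s_-$.

A move within a cell has no positive gain. Any other move has gain at most

$$(g(y)-c^{\rm in})_++(-g(x)-c^{\rm out})_+.$$

Call these the arrival term and the departure term. The arrival term only grows if we stop charging on reaching the cell of $y$. The departure term only grows if we stop charging on leaving the cell of $x$. So $\mathbb E[g^c-g]$ is at most a sum over cells $I$ of four integrals in $x$: arrivals at $I$ from either side, and departures from $I$ through either end.

It suffices to bound these four integrals by $(1+\delta)P(I)D(g(I))$ in total. By reflection, assume that $I=[b,b+h)$ has a nonnegative midpoint. Then $s_-\le1/h$ for all $s\ge b$.

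*Case $g(I)=r\ge0$.* The departure terms vanish. For arrivals from the left, (6) gives $c^{\rm in}\ge\log m_I(x)$. By (7) and (2), they contribute at most $P(I)D(r)$. For arrivals from the right,

$$\log m_I(x)\le3(x-b-h)/h\le c^{\rm in}/k.$$

They contribute at most $P(I)\,kD(r/k)$, which is at most $\delta P(I)D(r)$ by (3).

*Case $g(I)=-r<0$.* The arrival terms vanish. If $x$ is farther than $h/2$ from the exit, then $c^{\rm out}\ge5k/2\ge r$, and the departure term vanishes too.

Let $\nu(x)$ be the fraction of $P(I)$ lying on the side of $x$ away from the exit. It is uniform on $(0,1)$ under $P(\cdot\mid I)$. For $x$ within $h/2$ of the exit, integrate (5) with $d=h/2$. For the left exit this gives

$$-\log\nu(x)\le\int_b^x(s_++4/h)\,ds\le c^{\rm out}.$$

For the right exit it gives

$$-\log\nu(x)\le5(b+h-x)/h\le c^{\rm out}/k.$$

By (2) and (3), the two contributions are at most $P(I)D(-r)$ and $P(I)\,kD(-r/k)\le\delta P(I)D(-r)$. ∎

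### B.3 The Sharp Coefficient for Digits

We begin with Lebesgue measure and unit cells.

**Lemma 3.** *For real $g_0,\dots,g_{N-1}$, let $\tau_j(x)=g_j-\kappa\,\mathrm{dist}(x,[j,j+1])$. Then*

$$\int_0^N\max_j\tau_j(x)\,dx\le\sum_j(e^{g_j}-1).$$

*Proof.* By continuity, assume $|g_i-g_j|\ne\kappa|i-j|$ for $i\ne j$. For $i<j$, the function $\tau_j-\tau_i$ is strictly increasing on $[i,j+1]$ and is a nonzero constant on each side of that interval.

Let $J_j\subseteq[0,N]$ be the set where $\tau_j$ is maximal, and call $j$ *active* if $J_j\neq\emptyset$. By the preceding observation, the active sets are closed intervals. They cover $[0,N]$ in the order of their indices and overlap only at endpoints. An active $J_j$ meets $[j,j+1]$, because $\tau_j$ rises at the largest possible rate $\kappa$ as $x$ approaches that cell.

Write $J_j=[j-\ell_j,\ j+1+\ell'_j]$, with length $w_j=1+\ell_j+\ell_j'$. The overhangs $\ell_j,\ell_j'$ may be negative. Then

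$$\int_{J_j}\tau_j=w_jg_j-\frac\kappa2\big((\ell_j)_+^2+(\ell'_j)_+^2\big).$$

Since $wg\le w\log w-w+e^g$ and $\sum w_j=N$, it suffices to show

$$\sum_{j\text{ active}}\Big[w_j\log w_j-\frac\kappa2\big((\ell_j)_+^2+(\ell'_j)_+^2\big)\Big]\le0.\tag{9}$$

Let $\psi$ be the odd function with

$$\psi(s)=\frac\kappa2s^2-\frac12(1+2s)\log(1+2s)\qquad(s\ge0).$$

It is convex on $[0,\infty)$, where $\psi''=\kappa-2/(1+2s)>0$. Also $\psi(0)=\psi(\frac12)=0$, by the choice $\kappa=8\log2$. Hence $\psi\ge0$ at every nonnegative multiple of $\frac12$.

The function $G(s)=\frac\kappa2s_+^2-\psi(s)$ is continuously differentiable and convex on each half-line, so it is convex. Moreover,

$$2G(s)\ge(1+2s)\log(1+2s)\qquad(s\ge-\tfrac12).$$

This is an equality for $s\ge0$. For $s=-d/2$ with $0\le d\le1$, it is the inequality

$$(1+d)\log(1+d)+(1-d)\log(1-d)=\sum_{n\ge1}\frac{d^{2n}}{n(2n-1)}\le(2\log2)\,d^2.$$

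Therefore $w_j\log w_j\le2G(\frac{\ell_j+\ell_j'}2)\le G(\ell_j)+G(\ell'_j)$. So the $j$th term in (9) is at most $-\psi(\ell_j)-\psi(\ell'_j)$.

It remains to show that the values of $\psi$ at the overhangs have a nonnegative sum. The two outermost overhangs are nonnegative integers, so $\psi\ge0$ there. The others form pairs $(\ell_i',\ell_j)$ for consecutive active $i<j$. The sum of such a pair is the integer $n=j-i-1\ge0$.

If both members of the pair are nonnegative, convexity gives $\psi(\ell'_i)+\psi(\ell_j)\ge2\psi(n/2)\ge0$. If one member equals $-s<0$, the sum is $\psi(n+s)-\psi(s)\ge\psi(n)\ge0$, again by convexity. This proves (9). ∎

**Lemma 4.** *For all $B,\delta>0$ there is $A\ge2$ such that (8) holds with $c=c_{A,\,\kappa/h+A}$, for every step function $g\ge-B$ on every grid of width $h\le1$.*

*Proof.* We use integers $N>R\ge\max\{1,B\}$ and numbers $\eta>0$ and $k\ge2$, all chosen at the end. Call a move *short* if $|y-x|\le Rh$. Call $x$ *central* if $h(1+|x|)\le\eta$. For each of three classes of moves, we bound the mean of the best positive gain.

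*Long moves.* Here $c/2\ge R$. Also $c/2\ge c_{1,2/h}$, since $A\ge2$ and $\kappa>4$. A long move into a cell $I$ thus gains at most $g(I)+B-R-\log m_I(x)$. By (7), (2) and (4), these moves contribute at most

$$2\sum_IP(I)\,D\big((g(I)+B-R)_+\big)\le2e^{B-R}\,\mathbb ED(g).$$

*Short moves from central points.* A *window* is a union of $N$ consecutive cells that contains a central point. For $x$ in a window $W$, let

$$\Gamma_W(x)=\sup_{y\in W}\{g(y)-g(x)-\kappa|y-x|/h\}\ge0.$$

After rescaling, Lemma 3 gives $\int_W\Gamma_W\,dx\le\int_WD(g)\,dx$.

If $x_0\in W$ is central, then $|s|\le N(1+|x_0|)$ on $W$. So $\log\varphi$ varies by at most $N^2\eta$ on $W$, and

$$\int_W\Gamma_W\,dP\le e^{N^2\eta}\int_WD(g)\,dP.$$

Both ends of a short move from a central point lie in at least $N-R$ common windows. Its gain is therefore at most $(N-R)^{-1}\sum_{W\ni x}\Gamma_W(x)$. Each cell lies in at most $N$ windows, so these moves contribute at most

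$$\frac N{N-R}\,e^{N^2\eta}\,\mathbb ED(g).$$

*Short moves from other points.* Every point $s$ along such a move satisfies

$$1+|s|\ge\frac{1+|x|}{1+R}>\frac{\eta}{(1+R)h}.$$

Let $A_0$ be the constant of Lemma 2 for $B$ and $\delta=1$, and let $c_0=c_{1,A_0/h}$. Set $A=k\big(1+A_0(1+R)/\eta\big)$. Then these moves have $c\ge kc_0$, so their gain is at most $k\big((g/k)^{c_0}-g/k\big)$. By Lemma 2 and (3), they contribute at most

$$2k\,\mathbb ED(g/k)\le\frac{2e^B}k\,\mathbb ED(g).$$

Choose $R$, then $N$, then $\eta$, then $k$, so that the three coefficients sum to at most $1+\delta$. ∎

### B.4 Proof of Lemma 1

Let $\theta=1/(1+\varepsilon)$, and define $B>0$ by $e^{-\theta B}=(1-\theta)/2$. We first claim that there is $\delta\in(0,1)$ such that, for every number $f\ge0$ and for $g=\max\{\log f,-B\}$,

$$\frac{e^{\theta g}-1}\theta+2\delta D(g)\le f-1.\tag{10}$$

If $f<e^{-B}$, the first term equals $-(1+\theta)/(2\theta)<-1$, so any small $\delta$ works. If $f=e^g$, then (10) says that $D(\theta g)/\theta\le(1-2\delta)D(g)$. The ratio $D(\theta g)/(\theta D(g))$ extends continuously to $[-B,\infty)$, with value $\theta$ at $0$. It is below $1$ elsewhere by strict convexity, and it tends to $0$ at infinity. Its supremum is therefore below $1$, which proves the claim.

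Let $c$ be the cost given by Lemma 2 or Lemma 4 for these $B$ and $\delta$. Let $f\ge0$ be a step function. The case $f\equiv0$ is trivial, so normalize $\mathbb Ef=1$. Put $g=\max\{\log f,-B\}$ and $\bar g=g^{c/\theta}\ge g$.

Apply (8) to $\theta g$, noting that $(\theta g)^c=\theta\bar g$ and $D(\theta g)\le\theta D(g)$. This gives

$$\mathbb E\bar g\le\mathbb E\Big[\frac{e^{\theta g}-1}\theta+\delta D(g)\Big].\tag{11}$$

Next we bound $\mathbb ED(\bar g)$. Where $\bar g\le0$, we have $D(\bar g)\le D(g)$. Where $\bar g>0$, the bound $c\ge c_{1,2/h}$ together with (6) and (4) gives

$$D(\bar g)\le\sup_ID\big((g(I)-\theta^{-1}\log m_I)_+\big)\le\sum_ID(g(I))\,m_I^{-1/\theta}.$$

By (7), $\mathbb E\,m_I^{-1/\theta}\le P(I)\big(1+\frac{2\theta}{1-\theta}\big)$. Adding the two regions yields

$$\mathbb ED(\bar g)\le\frac2{1-\theta}\,\mathbb ED(g).\tag{12}$$

Take $\lambda=\delta(1-\theta)e^{-B}/2$. By (3), $e^{\lambda\bar g}-1\le\lambda\bar g+e^B\lambda^2D(\bar g)$. Using (11), (12) and then (10), we get

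$$\frac{\mathbb Ee^{\lambda\bar g}-1}\lambda\le\mathbb E\Big[\frac{e^{\theta g}-1}\theta+2\delta D(g)\Big]\le\mathbb E[f-1]=0.$$

Finally, $f(y)e^{-(1+\varepsilon)c(x,y)}\le e^{\bar g(x)}$ for all $x,y$. After enlarging $A$, the two costs in (1) dominate the two versions of $(1+\varepsilon)c$. ∎

## C PROOFS: ATTACK STRATEGIES

Let $\Delta_{\min}$ be the smallest gap of a suboptimal arm.

**Lemma 5.** *Consider UCB with any alarm. Suppose the attack changes each running average of each arm's rounded rewards by at most $\Delta_{\min}/20$. Then the expected number of alarm-free rounds in which a suboptimal arm is pulled is $O(\log T)$, uniformly in $h\le1$.*

*Proof.* Let $M(\mu)$ be the mean of a rounded $\mathcal N(\mu,1)$ variable. At least $1/h$ grid points lie within distance $1$ of $\mu$, so

$$M'(\mu)=h\sum_j\varphi(jh-\mu)\ge\varphi(1)>1/5.$$

Thus every suboptimal arm has gap at least $\Delta_{\min}/5$ after rounding.

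The rounding error lies in $[0,1)$, so a rounded reward is subgaussian with parameter $1+\frac12$. Fix $t$. With probability at least $1-2K/t$, for all $a$ and all $n\le t$, the average of the first $n$ rounded table entries of arm $a$ is within $3\sqrt{\log t/n}$ of $M(\mu_a)$.

On this event, a suboptimal arm $a$ can have the largest index only if $N_a(t)=0$ or $6\sqrt{\log t/N_a(t)}\ge\Delta_{\min}/10$. Each arm has $O(\log T)$ pulls of this kind. The failure probabilities also sum to $O(\log T)$. ∎

*Proof of Theorem 1.* Once $(\log t)^{1/4}\ge1+\max_a|\mu_a|$, a clean alarm in round $t$ requires an earlier noise value of at most $-\sqrt{2(1+\gamma)\log t}$. This has probability at most $t\cdot t^{-1-\gamma}$. With Lemma 5, the clean regret is $O(\Lambda_\gamma)$.

For $K=2$, lowering a reward of arm 1 or raising a reward of arm 2 cannot turn the alarm off. Nor can it move the index comparison toward arm 1. So the learner is monotone.

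Let $n=\lfloor T/\log T\rfloor$. The minimum of $n$ independent standard Gaussians, divided by $\sqrt{2\log T}$, tends to $-1$ in probability. Hence there is $z_T=(1-o(1))\sqrt{2\log T}$ such that, with probability $1-o(1)$, every optimal arm has an entry below $-z_T$ among its first $n$.

The adversary waits for the first reward below $-z_T$ from an optimal arm and replaces it by $\min\{r_t^0,-L_T\}$. This costs at most $L_T-z_T=(\beta_\gamma+o(1))\sqrt{\log T}$. The alarm then stays on through round $T$.

So, with probability $1-o(1)$, each optimal arm is pulled at most $n$ times. Until the corruption, the run agrees with the clean run. By Lemma 5 and Markov's inequality, the other non-target arms are pulled at most $\sqrt T$ times with probability $1-o(1)$. ∎

*Proof of Theorem 2.* Let $q(\mu)$ be the probability that an $\mathcal N(\mu,1)$ variable lies in an even cell. Then $q(\mu\pm h)=1-q(\mu)$, and $|q''|\le\int|\varphi''|=4\varphi(1)<1$. Taking a second difference gives

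$$|q(\mu)-\tfrac12|\le h^2/4.\tag{13}$$

A clean alarm in round $t$ therefore has probability at most $2^{-n_t}(1+h^2/2)^{n_t}$. This is $O(t^{-\gamma})$, because $h^2\log T=O(1)$. Lemma 5 gives the regret bound.

The adversary moves each of the first $n_T$ rewards into a nearest even cell. The alarm is then on in every round $t>n_T$.

The distance to the union of even cells is $2h$-periodic, is at most $h/2$, and has average $h/8$ over a period. Adding an independent uniform variable on $[0,2h]$ to a reward makes it uniform modulo $2h$, and changes its law by at most $h$ in total variation. So each step has conditional expected cost $h/8+O(h^2)$, including an extra $h^2$ to land inside a half-open cell.

By Azuma's inequality, the total cost is at most $n_T(h/8+O(h^2))+h\,n_T^{2/3}$ with probability $1-o(1)$. This is $(1+o(1))\frac{\gamma h}8\log_2T$. ∎

## D PROOFS: LOWER BOUNDS

We first prove a finite-horizon inequality that holds for every learner.

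**Lemma 6.** *Let $\lambda$ and $(u,v)$ be as in Lemma 1. For every learner, every attack with budget $C$, every $h\le1$ and every $z>0$,*

$$\mathbb ES\le2Te^{-z^2/2}+\big(p(h)\,e^{Q}\big)^\lambda,\qquad\text{where } Q=u\,(zC+C^2/2)+vC.$$

*Proof.* Set $V_T(H_T)=S$. Define, backwards in $t$,

$$f_{t,a}(y)=\sup\{V_t(H_{t-1},a,y'):\ y'\text{ in the cell of }y\},$$

$$V_{t-1}(H_{t-1})=\sum_a\pi_t(a\mid H_{t-1})\ \mathbb Ef_{t,a}(\mu_a+X).$$

These functions take values in $[0,1]$. They are upper semianalytic, and the suprema admit universally measurable approximate maximizers (Bertsekas and Shreve, 1978, Lemma 7.30 and Propositions 7.47 and 7.50). The local attack that comes within $\zeta$ of each supremum achieves $\mathbb ES\ge V_0-T\zeta$. Since $\zeta>0$ is arbitrary, $V_0\le p(h)$.

Now run the given attack. Let $X_t=r_t^0-\mu_{a_t}$ and $c_t=c_{u,v}(X_t,X_t-\alpha_t)$, and put

$$Z_t=\Big(V_t(H_t)\exp\Big(-\sum_{s\le t}c_s\Big)\Big)^\lambda.$$

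Condition on the full past, including the adversary's information, and on $a_t=a$. Then $X_t$ is standard Gaussian, and $f_{t,a}(\mu_a+\cdot)$ is a fixed step function on a shifted grid. Whatever $\alpha_t$ the adversary chooses,

$$V_t(H_t)\,e^{-c_t}\le\sup_yf_{t,a}(\mu_a+y)\,e^{-c_{u,v}(X_t,y)}.$$

By Lemma 1, the conditional mean of $(V_te^{-c_t})^\lambda$ is at most $(\mathbb Ef_{t,a}(\mu_a+X))^\lambda$. Averaging over $a$ and using the concavity of $s\mapsto s^\lambda$ bounds it by $V_{t-1}^\lambda$. So $Z_t$ is a supermartingale, and $\mathbb EZ_T\le p(h)^\lambda$.

With probability at least $1-2Te^{-z^2/2}$, we have $|X_t|\le z$ for all $t\le T$. On this event,

$$\sum_tc_t\le\sum_t\big(u\,(z|\alpha_t|+\alpha_t^2/2)+v|\alpha_t|\big)\le Q,$$

and hence $S\le S^\lambda\le e^{\lambda Q}Z_T$. Off this event, $S\le1$. Taking expectations proves the lemma. ∎

*Proof of Theorem 3.* Let $C=\rho C^*$ and $z=\sqrt{2(1+\varepsilon)\log T}$. The first term in Lemma 6 is then $2T^{-\varepsilon}$. Since $\sqrt2\,\beta_\gamma+\beta_\gamma^2/2=\gamma$, the two terms of $C^*$ give

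$$zC+C^2/2\le(1+\varepsilon)\rho\gamma\log T,\qquad\kappa C/h\le\rho\gamma\log T.\tag{14}$$

For (a), choose $\varepsilon$ so that $\rho'=(1+\varepsilon)^2\rho<1$.

- If $h\sqrt{\log T}\to\infty$, use the first pair in (1). Here $C=O(\sqrt{\log T})$, so $AC/h=o(\log T)$.
- If $h\sqrt{\log T}\to0$, use the second pair. Here $C=o(\sqrt{\log T})$, so $A(zC+C^2/2+C)=o(\log T)$.

In both cases (14) gives $Q\le(\rho'\gamma+o(1))\log T$. Lemma 6 and stability yield, uniformly over attacks,

$$\mathbb ES\le2T^{-\varepsilon}+T^{-\lambda\gamma(1-\rho')+o(1)}.$$

Any positive $\xi<\min\{\varepsilon,\lambda\gamma(1-\rho')\}$ works.

For (b), take $\varepsilon=1$ and the first pair in (1), so that $A$ is an absolute constant. By (14), $Q\le(4+A/\kappa)\rho\gamma\log T$. With $\rho_0=1/(8+2A/\kappa)$, the last display holds with $\rho'=\frac12$. ∎

*Proof of Proposition 2.* Take $h=1$, $d=\lceil\log_2T\rceil$ and $n=\lceil\sqrt T\rceil$. Split the pull numbers $dn+1,\dots,2dn$ into $d$ blocks of length $n$. Use UCB with the following alarm. It turns on permanently once some arm has been pulled $2dn$ times and its rounded rewards have an even sum on every block.

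By (13), each clean block has an even sum with probability at most $(1+2^{-n})/2$. The blocks of the table are independent, so a clean alarm has probability $O(K/T)$. By Lemma 5, the clean regret is $O(\log T)$.

Each table entry lies within $T^{-1/4}$ of an integer with probability $\Omega(T^{-1/4})$. So, with probability $1-o(1)$, every block of every optimal arm contains such an entry. If this fails, the adversary does nothing. Otherwise, in each such block with an odd sum, it moves one such entry across the nearby integer. The total cost is at most $2KdT^{-1/4}=o(1)$.

No optimal arm can now be pulled more than $2dn=o(T)$ times, since its $2dn$th pull turns the alarm on. The attack changes every running average of rounded rewards by at most $d/(dn)=1/n$. By Lemma 5 and Markov's inequality, the other non-target arms are pulled $o(T)$ times with probability $1-o(1)$. ∎
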